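\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Example}[Definition]{Example}
\newtheorem{Assumption}[Definition]{Assumption}
\newtheorem{Corollary}[Definition]{Corollary}
\newenvironment{Proof}{\noindent\emph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vgamma}{\boldsymbol{\gamma}}

\begin{document}

\title{Column-Weight-Dependent Bounds on the Threshold of\\
       Linear Programming Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Vontobel--Koetter necessary condition for linear programming decoding of
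$(d,k)$-regular codes ignores the column weight $d$. We strengthen it by an
explicit term that depends on $d$, with no assumption on the Tanner graph, and
we prove a corresponding sufficient condition for large $d$ and logarithmic
girth. On the Gaussian channel, the largest raw bit error rate that a
$(d,k)$-regular family can tolerate is shown to be $(1+o(1))(\ln\ln d)/k$ as
$d\to\infty$, uniformly in $k>d$; the earlier condition gave
$(2+o(1))(\ln k)/k$. On the binary symmetric channel, we determine the best
threshold of families without four-cycles up to $o(1/k)$ in the same limit.
\end{abstract}

\section{Introduction}

How much noise can linear programming (LP) decoding~\cite{FWK} of a
low-density parity-check (LDPC) code withstand? Let the parity-check matrices
have column weight $d$ and row weight $k$, and let $\Gamma$ be the
log-likelihood ratio (LLR) of a symmetric channel, with positive and negative
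parts $\Gamma^+$ and $\Gamma^-$. Vontobel and Koetter~\cite[Th.~6]{VK} proved
that reliable decoding requires
\begin{align}
  \frac{\E\Gamma^+}{\E\Gamma^-}\geq k-1. \label{eq:vk}
\end{align}
On the binary symmetric channel (BSC) this bounds the cross-over probability
by $1/k$. They pointed out that $d$ does not appear in~\eqref{eq:vk}, and they
computed better BSC bounds numerically for small degrees and girth at least
six. The BSC bound has since been extended to irregular matrices~\cite{BA}
and, up to constant factors, to LP and semidefinite hierarchies on random
codes~\cite{GL}. These extensions do not involve $d$ either. Bounds that hold
for maximum-likelihood decoding, such as Gallager's~\cite{Gal}, do involve
$d$, but at a fixed rate they do not tend to zero as $k$ grows.

Sufficient conditions have been derived from expansion~\cite{FMSSW,DDKW} and
from girth. Koetter and Vontobel~\cite{KV} showed that codes of logarithmic
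girth are decoded reliably when the Bhattacharyya parameter is below
$1/(k-1)$. Arora, Daskalakis, and Steurer~\cite{ADS} and Halabi and
Even~\cite{HE} obtained better conditions from a weighted min-sum process and
evaluated them for $(3,6)$-regular codes; see also~\cite{JP}. To see the size
of the gap at large degrees, consider the additive white Gaussian noise
channel (AWGNC) with raw bit error rate $p=\Pr(\Gamma<0)$. The Bhattacharyya
condition asks for $p=O(1/(k\sqrt{\ln k}))$, whereas~\eqref{eq:vk} only
excludes $p>(2+o(1))(\ln k)/k$.

Our main result (Th.~\ref{th:main}) replaces~\eqref{eq:vk} by
\begin{align}
  \frac{\E\Gamma^+}{\E\Gamma^-}
  \geq k-1+(k-2)\Bigl[\bigl(\sqrt{\Psi(\ell)}-\sqrt{\ln d}\,\bigr)^+\Bigr]^2.
  \label{eq:main}
\end{align}
Here $\ell=(k-1)\E\Gamma^-$, and $\Psi(\ell)$ is an explicit weighted count of
the bits of a check whose LLR is below $\ell$. Like~\eqref{eq:vk}, the
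condition puts no restriction on the cycles of the Tanner graph. We accompany
it by three results that we believe to be new as well.

\begin{itemize}
\item For large $d$ and $d<k\leq d^{O(1)}$, families of logarithmic girth are
  decoded reliably if $\ell\geq1$ and
  $\Psi((1+\delta)\ell)\leq(1-\delta)\ln d$ for a fixed $\delta>0$
  (Th.~\ref{th:suff}). In particular, the coefficient of $\ln d$
  in~\eqref{eq:main} is optimal.
\item On the AWGNC, the best threshold of a $(d,k)$-regular family is
  $p=\Theta((\ln\ln d)/k)$ for all $3\leq d<k$. It is $(1+o(1))(\ln\ln d)/k$
  as $d\to\infty$, uniformly in $k>d$ (Th.~\ref{th:awgn}).
\item On the BSC, where~\eqref{eq:main} adds nothing to~\eqref{eq:vk} for
  $d\geq3$, we treat families without four-cycles. As $d\to\infty$ with $k>d$,
  their best threshold is $(\lambda^*+o(1))/k$, where $\lambda^*<1$ is an
  explicit function of $(\ln k)/d$ (Th.~\ref{th:bsc}).
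\end{itemize}
The block length always tends to infinity first, with the degrees and the
channel held fixed. We do not claim better numerical thresholds for small
degrees such as $(3,6)$.

Sec.~\ref{sec:lp} collects what we need about the decoder. The necessary
condition is proved in Sec.~\ref{sec:nec} and the sufficient condition in
Sec.~\ref{sec:suff}. Secs.~\ref{sec:awgn} and~\ref{sec:bsc} deal with the
AWGNC and the BSC.

Our notation largely follows~\cite{VK}. The block length is $n$, the set of
bits in check $j$ is $\set{I}_j$, and the set of checks that contain bit $i$
is $\set{J}_i$. A $(d,k)$-regular family is a sequence of parity-check
matrices with $|\set{J}_i|=d$, $|\set{I}_j|=k$, and $n\to\infty$. It has
logarithmic girth if its Tanner graphs have girth $\Omega(\ln n)$. Such
families exist for all $3\leq d<k$~\cite[App.~C]{Gal}. We write
$y^\pm\defeq\max(\pm y,0)$, and $\E[Z;A]$ for the expectation of $Z$ times the
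indicator of $A$.

\section{LP Decoding and the Fundamental Cone}
\label{sec:lp}

The LP decoder minimizes $\sum_i\gamma_i\omega_i$ over the fundamental
polytope, where $\vgamma$ is the vector of received LLRs. On a binary-input
output-symmetric memoryless channel, its error probability does not depend on
the transmitted codeword~\cite{FWK}.

\begin{Assumption}
The all-zeros word is sent over such a channel, so that the LLRs $\Gamma_i$
are independent copies of a random variable $\Gamma$. We assume
$\E\Gamma^->0$ and $\E\Gamma^+<\infty$, without which~\eqref{eq:vk} says
nothing. Throughout, $d\geq2$ and $k\geq3$.
\end{Assumption}

Let $F(y)\defeq\Pr(\Gamma\leq y)$. Every LLR satisfies $\E e^{-\Gamma}\leq1$,
and hence $F(y)\leq\min(1,e^y)\leq e^{y/2}$ and $\E\Gamma^-\leq1$.

The conic hull of the fundamental polytope is the fundamental
cone~\cite{FWK,VKcover}
\begin{align*}
  \set{K}=\Bigl\{\vomega\in\R_+^n \;\Bigm|\;
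  \omega_i\leq\textstyle\sum_{i'\in\set{I}_j\setminus\{i\}}\omega_{i'}
  \text{ for all $j$ and all $i\in\set{I}_j$}\Bigr\}.
\end{align*}
Ties count as errors. A block error therefore occurs exactly when
$\sum_i\gamma_i\omega_i\leq0$ for some nonzero $\vomega\in\set{K}$. We call a
family \emph{reliable} if its block error probability tends to $0$, and we say
that it \emph{fails} if this probability tends to $1$.

Success is preserved when $\vgamma$ is multiplied by a positive number or
increased coordinatewise. The error probability is thus monotone in the noise
level on the BSC and on the AWGNC. On these channels, the \emph{threshold} of
a family is the supremum of the noise levels at which it is reliable, or $0$
if there are none.

\begin{Lemma}
\label{lem:lln}
Consider a family with bounded degrees, and let $c,C,R>0$ be constants.
Suppose that every $\vgamma$ is assigned a vector $\vomega\in\set{K}$ in such
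a way that $\omega_i\leq C$, that $\omega_i$ depends only on the LLRs within
graph distance $R$ of $i$, and that $\sum_i\E[\Gamma_i\omega_i]\leq-cn$. Then
the family fails.
\end{Lemma}

\begin{Proof}
Split each term $\Gamma_i\omega_i$ according to whether $|\Gamma_i|\leq A$.
The truncated terms are bounded, and each is correlated with boundedly many
others, so their sum has variance $O(n)$. The remaining sum has expected
absolute value at most $Cn\E[|\Gamma|;|\Gamma|>A]$. By the inequalities of
Chebyshev and Markov,
\begin{align*}
  \Pr\Bigl(\sum_i\Gamma_i\omega_i\geq0\Bigr)
  \leq O(1/n)+\frac{4C}{c}\E\bigl[|\Gamma|;|\Gamma|>A\bigr].
\end{align*}
Let $n\to\infty$ and then $A\to\infty$.
\end{Proof}

\section{Column-Weight-Based Bounds on the Threshold for Regular LDPC Codes}
\label{sec:nec}

The vector used in~\cite{VK} supports the bits with negative LLR by a uniform
weight on all other bits. It is cheaper to put the supporting weight on bits
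whose LLR is small. This works as long as all $d$ checks of a bit contain
enough such bits, which is how $d$ enters.

\begin{Definition}
Let $\psi(y)\defeq1-y+y\ln y$ for $0\leq y\leq1$ and $\psi(y)\defeq0$ for
$y\geq1$. This function is convex and nonincreasing, with $\psi(0)=1$. For
$x>0$ let
\begin{align*}
  \Psi(x)\defeq(k-1)\E\psi(\Gamma^+/x),\qquad
  \ell\defeq(k-1)\E\Gamma^-,\qquad
  S\defeq\frac{1}{k-2}\Bigl(\frac{\E\Gamma^+}{\E\Gamma^-}-(k-1)\Bigr).
\end{align*}
\end{Definition}

In this notation, \eqref{eq:vk} is the statement $S\geq0$.

\begin{Lemma}
\label{lem:nec}
If a $(d,k)$-regular family does not fail, then
\begin{align}
  (1-a)\Psi(\ell)\leq\ln d+S\ln(1/a)\qquad\text{for all $a\in(0,1)$.}
  \label{eq:a}
\end{align}
\end{Lemma}

\begin{Proof}
Put $b\defeq\ln(1/a)$, $\theta(y)\defeq\min(1,y^+/\ell)$, and
$f(y)\defeq-\ln\max(a,\theta(y))\in[0,b]$. Define
\begin{align*}
  u_i\defeq f(\gamma_i)+\frac{b}{k-2},\qquad
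  \omega_i\defeq
  \begin{cases}
    u_i & \text{if $\gamma_i\geq0$,}\\
    \min_{j\in\set{J}_i}\sum_{i'\in\set{I}_j\setminus\{i\}}u_{i'}
        & \text{if $\gamma_i<0$.}
  \end{cases}
\end{align*}
Each $u_i$ is at most $b(k-1)/(k-2)$, and any $k-1$ of them add up to at least
this number. Hence
$u_i\leq\omega_i\leq\sum_{i'\in\set{I}_j\setminus\{i\}}u_{i'}$ for all $i$ and
all $j\in\set{J}_i$, which implies $\vomega\in\set{K}$.

Fix $i$ and let $V_j\defeq\sum_{i'\in\set{I}_j\setminus\{i\}}f(\Gamma_{i'})$
for $j\in\set{J}_i$. These variables may depend on each other, but they are
jointly independent of $\Gamma_i$. Also, $y^+f(y)=\ell\,\theta(y)f(y)$,
because $f(y)=0$ for $y\geq\ell$. Writing $\theta$ and $f$ for
$\theta(\Gamma)$ and $f(\Gamma)$, we get
\begin{align*}
  \frac{\E[\Gamma_i\omega_i]}{\E\Gamma^-}
  =bS+(k-1)\E[\theta f]-\E\min_jV_j.
\end{align*}
By Jensen's inequality,
$\exp(-\E\min_jV_j)\leq\sum_j\E e^{-V_j}=d\,(\E e^{-f})^{k-1}$. Since
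$-\ln y\geq1-y$, it follows that
\begin{align*}
  \frac{\E[\Gamma_i\omega_i]}{\E\Gamma^-}
  \leq bS+\ln d-(k-1)\E\bigl[1-e^{-f}-\theta f\bigr].
\end{align*}
If $\theta\geq a$, the expression in brackets equals $\psi(\theta)$. If
$\theta<a$, it equals
\begin{align*}
  1-a+\theta\ln a=\psi(\theta)-a\,\psi(\theta/a)\geq(1-a)\psi(\theta).
\end{align*}
Thus $\E[\Gamma_i\omega_i]/\E\Gamma^-\leq bS+\ln d-(1-a)\Psi(\ell)$ for every
$i$. If the right-hand side is negative, the family fails by
Lemma~\ref{lem:lln}.
\end{Proof}

\begin{Theorem}
\label{th:main}
If the channel violates~\eqref{eq:main}, then the block error probability of
LP decoding tends to one for every $(d,k)$-regular family.
\end{Theorem}

\begin{Proof}
Suppose that some family does not fail, so that~\eqref{eq:a} holds. Letting
$a\to0$ gives $S\geq0$, which is~\eqref{eq:main} when $\Psi(\ell)\leq\ln d$.
Otherwise put $y\defeq1-\sqrt{(\ln d)/\Psi(\ell)}\in(0,1)$ and $a\defeq y^2$.
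Then
\begin{align*}
  2y(1-y)\Psi(\ell)=(1-a)\Psi(\ell)-\ln d\leq2S\ln(1/y)\leq2S(1-y)/y.
\end{align*}
Hence $S\geq y^2\Psi(\ell)=(\sqrt{\Psi(\ell)}-\sqrt{\ln d})^2$, which is
again~\eqref{eq:main}.
\end{Proof}

\section{Girth-Based Bounds on the Threshold for Regular LDPC Codes}
\label{sec:suff}

Our sufficient condition combines two known devices. We first move LLR mass
within each check by a hyperflow, as in~\cite{FMSSW,DDKW}, and then run a
weighted min-sum process of the kind used in~\cite{KV,ADS,HE}. What makes the
result match Th.~\ref{th:main} is the choice of the flow.

\begin{Definition}
\label{def:flow}
A \emph{flow rule} is a measurable function $P(y_0;y_1,\ldots,y_{k-1})\geq0$
that is symmetric in its last $k-1$ arguments. It is the amount that a bit
with LLR $y_0$ receives from a check and that every other bit of the check
pays. The net gain of the bit is
\begin{align*}
  T(y_0;y_1,\ldots,y_{k-1})\defeq
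  P(y_0;y_1,\ldots,y_{k-1})-\sum_{m=1}^{k-1}P\bigl(y_m;(y_{m'})_{m'\neq m}\bigr).
\end{align*}
Let $Y\defeq\Gamma+\frac{1}{d-1}\sum_{m=1}^{d-1}
T(\Gamma;\boldsymbol{\Gamma}^{(m)})$, where each $\boldsymbol{\Gamma}^{(m)}$
consists of $k-1$ fresh independent copies of $\Gamma$. Let $X$ be the minimum
of $k-1$ independent copies of $Y$. Finally, let
\begin{align*}
  \rho\defeq(k-1)\sup_{y\in\R}e^{-y/2}F(y)\leq k-1.
\end{align*}
\end{Definition}

\begin{Lemma}
\label{lem:cert}
Let $d\geq3$. Suppose that, for some flow rule and some $s>0$, the number
$z\defeq\E e^{-sX}$ satisfies $6\rho z^{d-5/2}\leq1$. Then every
$(d,k)$-regular family of logarithmic girth is reliable.
\end{Lemma}

\begin{Proof}
Let $P_{ji}$ and $T_{ji}$ be the values of $P$ and $T$ for bit $i$ in check
$j$. On the edges of the Tanner graph define
\begin{align*}
  Y^{(0)}_{ij}&\defeq s\Bigl(\gamma_i+\frac{1}{d-1}
     \sum_{j'\in\set{J}_i\setminus\{j\}}T_{j'i}\Bigr),\\
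  X^{(r)}_{ji}&\defeq\min_{i'\in\set{I}_j\setminus\{i\}}Y^{(r)}_{i'j},\qquad
  Y^{(r+1)}_{ij}\defeq\frac{\gamma_i}{3}+\frac23
     \sum_{j'\in\set{J}_i\setminus\{j\}}X^{(r)}_{j'i}.
\end{align*}
Every $\vomega\in\set{K}$ satisfies, for each check $j$,
\begin{align}
  \sum_{i\in\set{I}_j}\omega_iT_{ji}\leq0
  \qquad\text{and}\qquad
  \sum_{i\in\set{I}_j}\omega_i\bigl(X^{(r)}_{ji}-Y^{(r)}_{ij}\bigr)\leq0.
  \label{eq:check}
\end{align}
Indeed, the first sum equals
$\sum_iP_{ji}(\omega_i-\sum_{i'\neq i}\omega_{i'})$. For the second, let $i_1$
minimize $Y^{(r)}_{ij}$, and let $\Delta\geq0$ be the gap between the two
smallest values. The sum is then at most
$\Delta(\omega_{i_1}-\sum_{i\neq i_1}\omega_i)$.

Suppose that a block error occurs, and take a nonzero $\vomega\in\set{K}$ with
$\sum_i\gamma_i\omega_i\leq0$. Summing over all edges and
using~\eqref{eq:check}, we obtain by induction on $r$ that
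\begin{align*}
  \sum_{(i,j)}\omega_iX^{(r)}_{ji}\leq\sum_{(i,j)}\omega_iY^{(r)}_{ij}\leq0.
\end{align*}
So for every $r$ there is an edge with $X^{(r)}_{ji}\leq0$.

As long as the girth exceeds $4r+6$, the value $X^{(r)}_{ji}$ is computed on a
tree. Then $z_r\defeq\E\exp(-X^{(r)}_{ji})$ is the same for all edges,
$z_0=z$, and the block error probability is at most $ndz_r$. On a tree the
terms of $Y^{(r+1)}_{ij}$ are independent. A union bound and the definition of
$\rho$ give, for $u>0$,
\begin{align*}
  \Pr\bigl(X^{(r+1)}_{ji}\leq-\ln u\bigr)
  \leq(k-1)\E F\Bigl(-3\ln u-2\sum_{m=1}^{d-1}X_m\Bigr)
  \leq\rho z_r^{d-1}u^{-3/2},
\end{align*}
where the $X_m$ are independent copies of $X^{(r)}_{ji}$. Because
\begin{align}
  \int_0^\infty\min(1,Au^{-3/2})\,\mathrm{d}u=3A^{2/3}, \label{eq:int}
\end{align}
we have $z_{r+1}\leq3(\rho z_r^{d-1})^{2/3}$. In terms of
$v_r\defeq3^{3/2}\rho z_r^{d-5/2}$ this reads $v_{r+1}\leq v_r^{2(d-1)/3}$.
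Since $v_0<0.9$ and $d\geq3$, we get $v_r\leq0.9^{(4/3)^r}$. The girth allows
$r=\Omega(\ln n)$, and then $ndz_r\to0$.
\end{Proof}

\begin{Theorem}
\label{th:suff}
For every $\delta\in(0,1)$ and $C\geq1$ there is a $d_0$ with the following
property. Let $d_0\leq d<k$, and assume $\rho\leq d^C$, which holds for every
channel if $k\leq d^C$. If
\begin{align*}
  \Psi(x)\leq(1-\delta)\ln d\qquad\text{for }x\defeq\max\{1,(1+\delta)\ell\},
\end{align*}
then every $(d,k)$-regular family of logarithmic girth is reliable.
\end{Theorem}

\begin{Proof}
The $o(1)$ terms below refer to $d\to\infty$ and are uniform in $k$ and in the
channel. Put
\begin{align*}
  U\defeq(\ln d)^2,\qquad \eta\defeq1/U,\qquad t\defeq U^2,\qquad
  \alpha\defeq\delta/4.
\end{align*}

\emph{The flow rule.} Let $\theta(y)\defeq\min(1,y/x)$ for $y>\eta$ and
$\theta(y)\defeq0$ otherwise. For $y\leq\eta$ we have
$\psi(y^+/x)\geq\psi(\eta)=1-o(1)$. Writing $\theta$ for $\theta(\Gamma)$, we
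conclude that
\begin{align}
  (k-1)F(\eta)\leq(k-1)\E\psi(\theta)\leq(1-\delta+o(1))\ln d. \label{eq:psi}
\end{align}
Let $\bar\theta\defeq\E\theta$. Convexity and $k>d$ give
$\psi(\bar\theta)\leq(\ln d)/d$, so $\bar\theta=1-o(1)$. Consider the
likelihood ratio
\begin{align*}
  \Lambda\defeq\prod_{m=1}^{k-1}\frac{\theta(y_m)}{\bar\theta}.
\end{align*}
We truncate it as in the theory of channel resolvability~\cite{HV}. Under the
law that has density $\theta/\bar\theta$ with respect to the law of $\Gamma$,
the variable $\ln(\theta/\bar\theta)$ has mean
$(\E\psi(\theta)-\psi(\bar\theta))/\bar\theta$. Its variance is at most
$\E[\theta\ln^2\theta]/\bar\theta\leq2\E\psi(\theta)/\bar\theta$, because
$\psi(e^{-u})=e^{-u}(e^u-1-u)\geq e^{-u}u^2/2$ for $u\geq0$. Under the product
of $k-1$ such laws, \eqref{eq:psi} shows that $\ln\Lambda$ has mean at most
$(1-\delta+o(1))\ln d$ and variance $O(\ln d)$. By Chebyshev's inequality, the
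original law therefore satisfies
\begin{align}
  \E\bigl[\Lambda;\Lambda\leq d^{1-\delta/2}\bigr]=1-o(1). \label{eq:trunc}
\end{align}
Let $h(y)\defeq y^-+\eta$ for $-U\leq y\leq\eta$ and $h(y)\defeq0$ otherwise.
We choose
\begin{align*}
  P(y_0;y_1,\ldots,y_{k-1})\defeq
  (1+\alpha)\,h(y_0)\,\Lambda\,\mathbf{1}\{\Lambda\leq d^{1-\delta/2}\}.
\end{align*}

\emph{The variable $Y$.} Since $h\theta\equiv0$, at most one of the $k$ terms
of $T$ is nonzero. Hence $|T|\leq4Ud^{1-\delta/2}$ and $t|T|/(d-1)=o(1)$. Fix
the first argument $y$ of $T$, and let the others be independent copies of
$\Gamma$. There are three cases.
\begin{itemize}
\item If $y<-U$, then $T=0$.
\item If $-U\leq y\leq\eta$, then $T\geq0$, and
  $\E T=(1+\alpha-o(1))h(y)$ by~\eqref{eq:trunc}. Note that $y+h(y)\geq\eta$.
\item If $y>\eta$, then $T\leq0$. By~\eqref{eq:psi} and $x\geq1$ we have
  $(k-1)\E h(\Gamma)\leq\ell+\eta\ln d\leq(\frac{1}{1+\delta}+o(1))x$, and so
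  \begin{align*}
    \E|T|\leq(1+\alpha)(k-1)\E[h(\Gamma)]\,\frac{\theta(y)}{\bar\theta}
    \leq\Bigl(\frac{1+\alpha}{1+\delta}+o(1)\Bigr)y.
  \end{align*}
  Note that $(1+\alpha)/(1+\delta)<1-\alpha$.
\end{itemize}
In each case $T$ has a fixed sign. The inequality $e^{-w}\leq1-w+w^2$ for
$|w|\leq1$ thus gives
$\E e^{-tT/(d-1)}\leq\exp(-(1+o(1))\,t\E T/(d-1))$. For large $d$ it follows
that
\begin{align*}
  \E\bigl[e^{-tY}\bigm|\Gamma=y\bigr]\leq e^{-\alpha t\max(\eta,y)}
  \qquad\text{for all $y\geq-U$.}
\end{align*}

\emph{The variable $X$.} Integrating by parts and using
$(k-1)F(y)\leq\rho e^{y/2}$, we find
\begin{align*}
  (k-1)\E\bigl[e^{-tY};\Gamma\geq-U\bigr]
    &\leq\int_\eta^\infty\alpha t\,e^{-\alpha ty}\rho e^{y/2}\,\mathrm{d}y
     \leq2\rho e^{-\alpha t\eta},\\
  (k-1)\E\bigl[e^{-Y/4};\Gamma<-U\bigr]
    &\leq\rho e^{-U/4}+\int_{-\infty}^{-U}\frac{\rho}{4}e^{y/4}\,\mathrm{d}y
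     =2\rho e^{-U/4}.
\end{align*}
If $(\Gamma_m,Y_m)$ are the $k-1$ copies that define $X$, then
\begin{align*}
  e^{-X/4}\leq\Bigl(\sum_{m:\,\Gamma_m\geq-U}e^{-tY_m}\Bigr)^{1/(4t)}
   +\sum_{m:\,\Gamma_m<-U}e^{-Y_m/4}.
\end{align*}
We apply Jensen's inequality to the first term and use $t\eta=U=(\ln d)^2$ and
$\rho\leq d^C$. For large $d$ this yields
\begin{align*}
  z\defeq\E e^{-X/4}
  \leq\bigl(2\rho e^{-\alpha t\eta}\bigr)^{1/(4t)}+2\rho e^{-U/4}
  \leq e^{-\alpha\eta/5}+o(\eta)\leq e^{-\alpha\eta/6}.
\end{align*}
As $d\eta/\ln d\to\infty$, we have $6\rho z^{d-5/2}\to0$, and
Lemma~\ref{lem:cert} applies.
\end{Proof}

\begin{Corollary}
\label{cor:sharp}
Fix $\delta\in(0,1)$ and $C>1$. Consider a sequence of degrees and channels
with $d\to\infty$, $d<k\leq d^C$, $\ell\geq1$, and
$\E\Gamma^+/\E\Gamma^-=o(k\ln d)$. For all sufficiently large $d$:
\begin{itemize}
\item if $\Psi(\ell)\geq(1+\delta)\ln d$, every $(d,k)$-regular family fails;
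\item if $\Psi((1+\delta)\ell)\leq(1-\delta)\ln d$, every $(d,k)$-regular
  family of logarithmic girth is reliable.
\end{itemize}
\end{Corollary}

\begin{Proof}
In the first case the right-hand side of~\eqref{eq:main} is
$\Omega(k\ln d)$, so Th.~\ref{th:main} applies. The second case is
Th.~\ref{th:suff}.
\end{Proof}

\begin{Example}
Fix $\lambda\in(0,1)$ and $c>0$, and let $d\to\infty$ with $d<k\leq d^C$. Let
the channel flip a bit with probability $\lambda/k$ and erase it with
probability $c(\ln d)/k$. Then $\Gamma\in\{0,\pm G\}$ with $G\sim\ln k$, and
we have $\ell\sim\lambda G$ and $\E\Gamma^+/\E\Gamma^-\sim k/\lambda$.
Moreover, $\Psi(x)\sim c\ln d$ for $0<x\leq G$. By Cor.~\ref{cor:sharp}, all
families fail if $c>1$, and those of logarithmic girth are reliable if $c<1$.
So $\ln d$ cannot be replaced in~\eqref{eq:main} by a smaller constant
multiple of itself. In comparison, \eqref{eq:vk} allows every constant erasure
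probability below $1-\lambda$.
\end{Example}

\section{The Threshold for Regular LDPC Codes on the AWGNC}
\label{sec:awgn}

The constant part $b/(k-2)$ of the vector in Lemma~\ref{lem:nec} becomes too
expensive on the AWGNC when $k$ is extremely large compared with $d$. To cover
all $k$, we use several layers with rapidly decreasing weights. This resembles
the canonical completion of~\cite{VKcover}, except that the layers are given
by quantiles of the LLR and not by graph distance.

\begin{Lemma}
\label{lem:layers}
Let $F$ be continuous, $0<\delta\leq1/4$, $d\geq2/\delta$, and
$M\defeq4\delta^{-2}\ln d$. Let $N$ be the least integer with $M^N\geq k-1$.
Choose $g_s$ with $(k-1)F(g_s)=M^s$ for $1\leq s<N$, put $g_N\defeq\infty$,
and let $A_s\defeq\E[\Gamma^+\mid\Gamma\leq g_s]$. If a family with row weight
$k$ and column weights at most $d$ does not fail, then
\begin{align}
  (1-3\delta)\,\ell\leq\sum_{s=1}^N(2/M)^{s-1}A_s. \label{eq:layers}
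\end{align}
\end{Lemma}

\begin{Proof}
Put $g_0\defeq0$, $\set{B}_s\defeq\{i\mid\gamma_i\leq g_s\}$, and
$m_s\defeq\min(M^s,k-1)$. Let $\set{G}_N$ be the set of all bits. For
$s=N-1,\ldots,0$, let $\set{G}_s$ consist of those $i\in\set{B}_s$ for which
every check $j\in\set{J}_i$ contains at least $(1-2\delta)m_{s+1}$ bits of
$\set{G}_{s+1}\setminus\{i\}$. Define
\begin{align*}
  w_0\defeq1,\qquad w_s\defeq\frac{w_{s-1}}{(1-2\delta)m_s},\qquad
  \omega_i\defeq\max\{w_s\mid i\in\set{G}_s\}.
\end{align*}
If the maximum is attained at some $s<N$, the cone inequalities for bit $i$
hold by the definition of $\set{G}_s$. If it is attained at $s=N$, they hold
because all coordinates are at least $w_N$. So $\vomega\in\set{K}$.

Let $b_s\defeq\max_i\Pr(i\notin\set{G}_s\mid i\in\set{B}_s)$, so that $b_N=0$.
If $i\in\set{B}_s\setminus\set{G}_s$, then for some check of $i$ one of the
following holds for its other $k-1$ bits.
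\begin{itemize}
\item Fewer than $(1-\delta)m_{s+1}$ of them lie in $\set{B}_{s+1}$. This
  event is independent of $\Gamma_i$. It is impossible if $s+1=N$. Otherwise
  the Chernoff bound limits its probability to
  $\exp(-\delta^2M^{s+1}/2)\leq d^{-2(s+1)}$.
\item More than $\delta m_{s+1}$ of them lie in
  $\set{B}_{s+1}\setminus\set{G}_{s+1}$. Lowering an LLR can only enlarge the
  sets $\set{G}_0,\ldots,\set{G}_N$. For $i'\neq i$, the indicator of
  $i'\in\set{B}_{s+1}\setminus\set{G}_{s+1}$ is therefore nondecreasing in
  $\gamma_i$. Its mean given $\Gamma_i\leq g_s$ is thus at most its
  unconditional mean, which is at most $b_{s+1}m_{s+1}/(k-1)$. By Markov's
  inequality, the event has conditional probability at most $b_{s+1}/\delta$.
\end{itemize}
Hence $b_s\leq d^{-2s-1}+(d/\delta)b_{s+1}$, and
$b_0\leq d^{-1}\sum_{s\geq0}(\delta d)^{-s}\leq2/d\leq\delta$.

Both $\Gamma_i^-$ and $\Pr(i\in\set{G}_0\mid\Gamma_i)$ are nonincreasing
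functions of $\Gamma_i$, so their covariance given $\Gamma_i\leq0$ is
nonnegative. This shows that
$\E[\Gamma_i^-\omega_i]\geq(1-\delta)\E\Gamma^-$. On the other hand,
\begin{align*}
  (k-1)\E[\Gamma_i^+\omega_i]\leq\sum_{s=1}^Nw_sm_sA_s
  =\frac{1}{1-2\delta}\sum_{s=1}^Nw_{s-1}A_s,
\end{align*}
and $w_{s-1}\leq(2/M)^{s-1}$. If~\eqref{eq:layers} is violated, then
$\E[\Gamma_i\omega_i]$ is below a negative constant for all $i$, and the
family fails by Lemma~\ref{lem:lln}.
\end{Proof}

\begin{Theorem}
\label{th:awgn}
Parametrize the AWGNC by $p=\Pr(\Gamma<0)$, and let $p^*$ be the threshold of
a $(d,k)$-regular family with $3\leq d<k$. As $d\to\infty$, uniformly in $k$
and in the family,
\begin{align*}
  p^*&\leq(1+o(1))\frac{\ln\ln d}{k}\qquad\text{for every family,}\\
  p^*&\geq(1-o(1))\frac{\ln\ln d}{k}\qquad
      \text{for every family of logarithmic girth.}
\end{align*}
With positive absolute constants in place of $1\pm o(1)$, both bounds hold for
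all $3\leq d<k$.
\end{Theorem}

\begin{Proof}
The LLR is Gaussian with some mean $\nu$ and variance $2\nu$. Its density is
$\varphi(y)=\varphi(0)e^{y/2-y^2/(4\nu)}$. As $p\to0$ we have
$\nu\sim4\ln(1/p)$, and dominated convergence gives $p\sim2\varphi(0)$ and
$\E\Gamma^-\sim4\varphi(0)$. Furthermore,
\begin{align}
  \rho\leq2k\varphi(0),\qquad\quad
  F(y)\geq p\,e^{y/2-y^2/(4\nu)}\quad\text{for $y\geq0$.} \label{eq:F}
\end{align}
The first bound follows from $\varphi(y)\leq\varphi(0)e^{y/2}$. The second
follows by integrating $\varphi(u+y)\geq\varphi(u)e^{y/2-y^2/(4\nu)}$ over
$u\leq0$.

Fix $c>0$, let $d\to\infty$ with arbitrary $k>d$, and set $p=c(\ln\ln d)/k$.
Then
\begin{align*}
  \nu\sim4\ln k,\qquad \ell\sim2c\ln\ln d,\qquad \rho=O(\ln\ln d).
\end{align*}

Suppose first that $c>1$. Fix $\delta\in(0,1/4]$ with $(1-3\delta)c>1$ and use
the notation of Lemma~\ref{lem:layers}. We have $\ln M\sim\ln\ln d=o(\sqrt\nu)$
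and $(k-1)p\to\infty$. For large $d$, \eqref{eq:F} thus gives
$(k-1)F(2\ln M)\geq M$, and so $A_1\leq2\ln M$. Now let $s\geq2$. If
$4s\ln M\leq\nu$, then~\eqref{eq:F} gives $(k-1)F(4s\ln M)\geq M^s$, and so
$A_s\leq4s\ln M$. Otherwise $A_s\leq\E\Gamma^+\leq\nu+1\leq4s\ln M+1$. The
right-hand side of~\eqref{eq:layers} is therefore at most
$(2+o(1))\ln\ln d$. This violates~\eqref{eq:layers} for large $d$, and every
family fails.

Suppose next that $c<1$. Fix $\delta\in(0,1)$ with $(1+\delta)c<1$, and let
$x\defeq(1+\delta)\ell$, which exceeds $1$ for large $d$. Then
\begin{align*}
  \Psi(x)\leq(k-1)F(x)\leq\rho e^{x/2}\leq(\ln d)^{(1+\delta)c+o(1)}=o(\ln d),
\end{align*}
and Th.~\ref{th:suff} applies with $C=1$. This proves the two asymptotic
bounds.

It remains to treat $3\leq d\leq d_1$, where $d_1$ is a large absolute
constant. Lemma~\ref{lem:layers} needs only an upper bound on the column
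weights, so the argument above gives $kp^*\leq2\ln\ln d_1$ for $k>d_1$. For
$k\leq d_1$ we have $kp^*\leq d_1$. For the lower bound, use
Lemma~\ref{lem:cert} with $P=0$ and $s=1/3$. Here
$\Pr(X\leq-3\ln u)\leq\rho u^{-3/2}$, so $z\leq3\rho^{2/3}$
by~\eqref{eq:int}. The hypothesis of the lemma thus holds if $\rho\leq1/6$.
By~\eqref{eq:F} and $p\sim2\varphi(0)$, this is the case whenever $kp$ is
below a small absolute constant.
\end{Proof}

\begin{Example}
For inputs $\pm\sqrt{E_{\mathrm{c}}}$ and noise variance $\sigma^2$ we have
$\nu=2E_{\mathrm{c}}/\sigma^2$ and $p\sim e^{-\nu/4}/\sqrt{\pi\nu}$. As
$d\to\infty$, Th.~\ref{th:awgn} places the threshold of families of
logarithmic girth at
\begin{align*}
  \frac{E_{\mathrm{c}}}{2\sigma^2}
  =\ln k-\tfrac12\ln(4\pi\ln k)-\ln\ln\ln d+o(1),
\end{align*}
and no $(d,k)$-regular family improves on this by more than $o(1)$. Since
$\E\Gamma^+/\E\Gamma^-\sim2\ln(1/p)/p$, condition~\eqref{eq:vk} gives only
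$p^*\leq(2+o(1))(\ln k)/k$, which is too large by an unbounded factor.
\end{Example}

\section{The Threshold for Regular LDPC Codes without Four-Cycles on the BSC}
\label{sec:bsc}

On the BSC with cross-over probability $\varepsilon$, every LLR is $\pm G$
with $G=\ln\frac{1-\varepsilon}{\varepsilon}$, so no correct bit is cheaper
than another. Some correct bits are more useful than others, however, because
they lie in unusually many checks that contain exactly one flipped bit.
Putting the weight on them gives a local rule in the spirit
of~\cite[Sec.~IV]{VK}, under the same girth assumption as there.

\begin{Definition}
Let $D(a\|b)\defeq a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$ and
\begin{align*}
  I(\lambda)\defeq D\bigl(e^{-\lambda}\,\big\|\,\lambda e^{-\lambda}\bigr),
  \qquad 0<\lambda\leq1.
\end{align*}
As $\lambda$ grows, the two arguments move towards each other, so $I$
decreases strictly from $\infty$ to $0$. Let $\lambda^*$ be its inverse
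function, with $\lambda^*(\infty)\defeq0$.
\end{Definition}

\begin{Theorem}
\label{th:bsc}
Let $\varepsilon^*$ be the BSC threshold of a $(d,k)$-regular family with
$d<k$. As $d\to\infty$, uniformly in $k$ and in the family,
\begin{align*}
  k\varepsilon^*&\leq\lambda^*\Bigl(\frac{\ln k}{d}\Bigr)+o(1)\qquad
    \text{for every family without four-cycles,}\\
  k\varepsilon^*&\geq\lambda^*\Bigl(\frac{\ln k}{d}\Bigr)-o(1)\qquad
    \text{for every family of logarithmic girth.}
\end{align*}
\end{Theorem}

\begin{Proof}
By passing to subsequences we may assume that
$(\ln k)/d\to\beta\in[0,\infty]$. Fix $\lambda\in(0,1)$ and set
$\varepsilon=\lambda/k$. Since $k\varepsilon^*\leq1$ by~\eqref{eq:vk}, it
suffices to prove, for large $d$, failure when $I(\lambda)<\beta$ and
reliability when $I(\lambda)>\beta$. The probabilities that $k-1$ given bits
contain no flip and exactly one flip are
\begin{align*}
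  q_0\defeq(1-\varepsilon)^{k-1}\to e^{-\lambda},\qquad
  q_1\defeq(k-1)\varepsilon(1-\varepsilon)^{k-2}\to\lambda e^{-\lambda}.
\end{align*}
Call a check \emph{single} if exactly one of its bits is flipped.

\emph{Failure for $I(\lambda)<\beta$.} Choose $a,\xi\in(0,1)$ with
$\xi a>e^{-\lambda}$ and $D(a\|\lambda e^{-\lambda})<\beta$. Put
\begin{align*}
  r\defeq\lceil ad\rceil,\qquad
  \mu\defeq(k-1)\binom{d-1}{r-1}q_1^{r-1}(1-q_1)^{d-r},\qquad
  M\defeq\lfloor\xi\mu\rfloor\leq k-1.
\end{align*}
By Stirling's formula, $\mu\geq e^{cd}$ for some $c>0$ and all large $d$. Let
$\set{F}$ be the set of unflipped bits that lie in exactly $r$ single checks.
Two checks of a bit have no other bit in common, so
\begin{align*}
  \E|\set{F}|=n(1-\varepsilon)\binom dr q_1^r(1-q_1)^{d-r}
  =n\varepsilon\,\frac{q_0\mu d}{r}.
\end{align*}

Condition on the bits of a check $j$, and suppose that $j$ is single. For each
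of its $k-1$ unflipped bits $i$, let $Z_i$ indicate that $i\in\set{F}$. The
other checks of $i$ meet $\set{I}_j$ only in $i$, so $\sum_iZ_i$ has mean
$\mu$. A bit outside $\set{I}_j$ lies in $d$ checks, each of which meets
$\set{I}_j$ at most once. It therefore affects at most $d$ of the $Z_i$.
Expand the $Z_i$ in the orthonormal basis of products of standardized flip
indicators. Every nonconstant basis function occurs in at most $d$ of these
expansions, and the Cauchy--Schwarz inequality yields
\begin{align*}
  \Var\sum_iZ_i\leq d\sum_i\Var Z_i\leq d\mu.
\end{align*}
Hence $j$ contains fewer than $M$ bits of $\set{F}$ with conditional
probability at most $d/((1-\xi)^2\mu)$. For each single check where this
happens, add its first $M$ unflipped bits to $\set{F}$. Call the enlarged set
$\set{F}'$, and define
\begin{align*}
  \omega_i\defeq
  \begin{cases}
    1 & \text{if $i$ is flipped,}\\
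    1/M & \text{if $i\in\set{F}'$,}\\
    1/(M(k-1)) & \text{otherwise.}
  \end{cases}
\end{align*}
Every check of a flipped bit contains another flipped bit or at least $M$ bits
of $\set{F}'$, and any $k-1$ coordinates add up to at least $1/M$. Thus
$\vomega\in\set{K}$. The expected number of single checks is
$nd\varepsilon q_0$, and so
\begin{align*}
  \frac{1}{Gn\varepsilon}\sum_i\E[\Gamma_i\omega_i]
  \leq-1+\frac{q_0\mu d}{Mr}+\frac{d^2}{(1-\xi)^2\mu}
      +\frac{1}{M(k-1)\varepsilon}.
\end{align*}
The right-hand side does not depend on $n$ and tends to
$-1+e^{-\lambda}/(\xi a)<0$ as $d\to\infty$. For large $d$ the family fails by
Lemma~\ref{lem:lln}.

\emph{Reliability for $I(\lambda)>\beta$.} Choose
$\lambda e^{-\lambda}<a_1<a_0<e^{-\lambda}$ with
$D(a_1\|\lambda e^{-\lambda})>\beta$. Put $\tau\defeq2/(a_0+a_1)>1$ and
$\eta\defeq\tau a_0-1=1-\tau a_1>0$. Take the flow rule that equals $\tau G$
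if $y_0$ is its only negative argument, and $0$ otherwise. Then $Y/G$ is
distributed as $-1+\frac{\tau}{d-1}\Bin(d-1,q_0)$ for a flipped bit and as
$1-\frac{\tau}{d-1}\Bin(d-1,q_1)$ for an unflipped bit. The Chernoff bound
gives, for some $c>0$ and all large $d$,
\begin{align*}
  \Pr(X<\eta G)\leq\lambda\,e^{-(d-1)D(a_0\|q_0)}+k\,e^{-(d-1)D(a_1\|q_1)}
  \leq e^{-cd}.
\end{align*}
Moreover, $X\geq-\tau G$ always. With $s\defeq\sqrt d/G$ we obtain
$z\leq e^{-\eta\sqrt d}+e^{\tau\sqrt d-cd}\to0$. Since $\beta$ is finite here,
$\rho\leq k=e^{O(d)}$. Therefore $6\rho z^{d-5/2}\to0$, and
Lemma~\ref{lem:cert} applies.
\end{Proof}

\begin{Corollary}
Let $d\to\infty$ with $d<k$. There are $(d,k)$-regular families without
four-cycles whose BSC thresholds are $(1-o(1))/k$ if and only if
$d/\ln k\to\infty$.
\end{Corollary}

\begin{Proof}
Apply Th.~\ref{th:bsc}, noting that $\lambda^*(\beta)\to1$ exactly when
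$\beta\to0$.
\end{Proof}

\begin{Example}
At any fixed design rate, the bound $1/k$ of~\cite[Cor.~7]{VK} is thus
asymptotically attained. In contrast, $I(1/2)\approx0.196$, so for
$d\sim(\ln k)/I(1/2)\approx5.1\ln k$ the best threshold without four-cycles is
asymptotically only $1/(2k)$.
\end{Example}

Two questions are not settled by these results: the best BSC threshold when
four-cycles are allowed, and the exact constant in Th.~\ref{th:awgn} when $d$
is fixed and $k\to\infty$.

\begin{thebibliography}{99}

\bibitem{FWK} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear
programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, pp.~954--972, 2005.

\bibitem{VK} P.~O. Vontobel and R.~Koetter, ``Bounds on the threshold of
linear programming decoding,'' arXiv:cs/0602087, 2006.

\bibitem{BA} L.~Bazzi and H.~Audah, ``Impact of redundant checks on the LP
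decoding thresholds of LDPC codes,'' arXiv:1411.7554, 2014.

\bibitem{GL} B.~Ghazi and E.~Lee, ``LP/SDP hierarchy lower bounds for decoding
random LDPC codes,'' arXiv:1410.4241, 2014.

\bibitem{Gal} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT
Press, 1963.

\bibitem{FMSSW} J.~Feldman, T.~Malkin, R.~A. Servedio, C.~Stein, and M.~J.
Wainwright, ``LP decoding corrects a constant fraction of errors,''
\emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{DDKW} C.~Daskalakis, A.~G. Dimakis, R.~M. Karp, and M.~J. Wainwright,
``Probabilistic analysis of linear programming decoding,'' \emph{IEEE Trans.
Inf. Theory}, vol.~54, 2008.

\bibitem{KV} R.~Koetter and P.~O. Vontobel, ``On the block error probability
of LP decoding of LDPC codes,'' arXiv:cs/0602086, 2006.

\bibitem{ADS} S.~Arora, C.~Daskalakis, and D.~Steurer, ``Message-passing
algorithms and improved LP decoding,'' \emph{IEEE Trans. Inf. Theory},
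vol.~58, 2012.

\bibitem{HE} N.~Halabi and G.~Even, ``LP decoding of regular LDPC codes in
memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~887--897,
2011.

\bibitem{JP} Y.-Y. Jian and H.~D. Pfister, ``Convergence of weighted min-sum
decoding via dynamic programming on trees,'' arXiv:1107.3177, 2011.

\bibitem{VKcover} P.~O. Vontobel and R.~Koetter, ``Graph-cover decoding and
finite-length analysis of message-passing iterative decoding of LDPC codes,''
arXiv:cs/0512078, 2005.

\bibitem{HV} T.~S. Han and S.~Verd\'u, ``Approximation theory of output
statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\end{thebibliography}

\end{document}
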